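\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\jj}{\mathrm j}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Multichannel Sampling Theorem in Multidimensional Shift-Invariant Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh, Mulleti, and Seelamantula showed that a signal in a principal shift-invariant space, with a stable and sufficiently regular generator, is stably recovered from periodic nonuniform derivative samples when the singular values of a polyphase matrix stay away from zero and infinity. We give a short, self-contained proof with the same hypotheses, synthesis kernels, and stability constants. It contains one computation: the samples of a single translate of the generator are the Fourier coefficients of a single modulated column of the matrix. Summing over the translates gives an identity from which stability follows by taking norms, and reconstruction by one multiplication. The tools are Fourier inversion and Parseval's identity. We use no frame theory, no theory of convolution operators, and no Poisson summation theorem, and the Fourier transform of the generator need not be integrable.
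\end{abstract}

\begin{IEEEkeywords}
Derivative sampling, Fourier inversion, multichannel sampling, polyphase matrix, shift-invariant spaces.
\end{IEEEkeywords}

\section{Introduction}
A signal can often be recovered from several slowly sampled filtered copies of itself. Papoulis \cite{Papoulis} proved this for bandlimited signals, and Unser and Zerubia \cite{UZ} carried the principle over to shift-invariant spaces. In such results, as in the theory of oversampled filter banks \cite{BHF}, recovery is governed by a matrix that depends on frequency.

Ghosh, Mulleti, and Seelamantula \cite{GMS} recently treated mixed derivatives sampled on shifted lattices in $\R^d$. Their main reconstruction theorem \cite[Thm.~III.1]{GMS} is stated in terms of a polyphase matrix $\Phi$ whose entries are aliasing series in the Fourier transform of the generator. They split the coefficient sequence into cosets, apply Poisson summation to each filtered signal, regroup the aliases into a linear system, solve it, and recombine the cosets. Poisson summation and the final termwise inversion are used there formally.

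Rigorous theorems of the same kind have been obtained through frames. Garc\'ia and P\'erez-Villal\'on \cite{GP06,GP09} write the samples as inner products on a torus, decide when the resulting system is a frame, construct a dual frame, and transport the expansion back to the signal space; see also \cite{GHP16}. Garc\'ia, Hern\'andez-Medina, and P\'erez-Villal\'on \cite{GHP19} instead use dual frames of translates and the theory of matrix convolution operators \cite{PV}. These are the closest earlier results, and they also cover converses and more general settings. Their matrices are built from time-domain samples of the generator. To deduce \cite[Thm.~III.1]{GMS} from them, one must in addition relate those matrices to the aliasing series.

This paper proves the theorem directly. There are three simplifications. (i) We compute with one translate of the generator instead of a general signal, so there are no aliases of the signal to regroup. (ii) We cut off the spectrum on a periodic set where the aliasing series is under control. The cutoff stays in the signal space, where samples are continuous functionals, so plain Fourier inversion makes the computation rigorous. (iii) We obtain the sampling series as the image of an ordinary Fourier series under a bounded multiplication, so its convergence requires no frame or dual frame.

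The identities that appear along the way are not new. Equation \eqref{key} is the polyphase relation of \cite{GMS}. Lemma~\ref{lem} is a form of the classical Poisson relation for the Zak transform; see \cite{Janssen} for the use of that transform in sampling and \cite{NUW} for distributional Poisson formulas. Testing an operator on impulses \cite{PV} and cutting off spectra on periodic sets \cite{BCH} are familiar devices. The contribution is the short and complete route that they give to the theorem. The iterative method for irregular grids in \cite[Sec.~IV]{GMS} is a separate result and is not considered here.

Section II recalls the setting of \cite{GMS}. Section III contains the proof, followed by remarks and examples on which the proof does not depend. Section IV concludes.

\section{Preliminaries and Sampling Model}

\subsection{Notation}
We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the norm of $L^2(\R^d)$, and
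\[
e_x(\omega)=e^{-2\pi\jj x\cdot\omega},\qquad
\widehat f(\omega)=\int_{\R^d}f(t)\,e_t(\omega)\,dt .
\]
Fix positive integers $P_1,\dots,P_d$ with product $P$, and put
\[
\Lambda=\prod_i P_i\Z,\quad
\Lambda^*=\prod_i P_i^{-1}\Z,\quad
\Omega=\prod_i[0,P_i^{-1}).
\]
The set $\mathcal I=\prod_i\{0,\dots,P_i-1\}$ represents $\Z^d/\Lambda$ and indexes the coordinates of $\mathbb C^P$. For $q\in\Z^d$, let $\delta_q\in\mathbb C^P$ be the standard unit vector at the residue of $q$. The vector of all ones is $\mathbf 1$.

Let $L^2(\T^d)$ consist of the scalar- or vector-valued $\Z^d$-periodic functions that are square integrable on $[0,1)^d$. This cube is a union of $P$ translates of $\Omega$ by points of $\Lambda^*$. Hence a $\Lambda^*$-periodic $F\in L^2(\T^d)$ has the orthogonal expansion
\begin{equation}\label{fs}
F=\sum_{\lambda\in\Lambda}\langle F,e_\lambda\rangle e_\lambda,
\qquad
\langle F,e_\lambda\rangle=P\int_\Omega F\,\overline{e_\lambda}\,d\omega .
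\end{equation}

\subsection{The signal space}
The standing assumptions of \cite[Sec.~II-B]{GMS} are the following. The generator $\phi\in L^2(\R^d)\cap C^r(\R^d)$ is stable,
\begin{equation}\label{stable}
0<A\le\sum_{n\in\Z^d}|\widehat\phi(\omega+n)|^2\le B<\infty\quad\text{a.e.},
\end{equation}
and for each multi-index $\alpha$ of total order at most $r$,
\begin{equation}\label{reg}
\Gamma_\alpha=\sup_t\sum_{q\in\Z^d}|\cD^\alpha\phi(t-q)|^2<\infty .
\end{equation}
The signal space $V=V_d(\phi)$ consists of all $f=\sum_qc[q]\phi(\cdot-q)$ with $c\in\ell^2(\Z^d)$. Equivalently, $\widehat f=C\widehat\phi$ with $C=\sum_qc[q]e_q\in L^2(\T^d)$. Integrating \eqref{stable} against $|C|^2$ gives
\begin{equation}\label{riesz}
A\|c\|_{\ell^2}^2\le\|f\|^2\le B\|c\|_{\ell^2}^2 .
\end{equation}
By \eqref{reg} and the Cauchy--Schwarz inequality, the series for $f$ and its termwise derivatives up to order $r$ converge uniformly. Thus $f\in C^r$, and for these orders
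\begin{equation}\label{eval}
\sup_t|\cD^\alpha f(t)|\le\sqrt{\Gamma_\alpha/A}\;\|f\| .
\end{equation}

\subsection{The measurements and the polyphase matrix}
Fix multi-indices $\alpha_0,\dots,\alpha_{M-1}$ of total order at most $r$ and shifts $\tau_1,\dots,\tau_K\in\R^d$, with $KM\ge P$. We collect the channel outputs and their frequency responses in the columns
\begin{align*}
\cL f(t)&=\big[\cD^{\alpha_m}f(t+\tau_k)\big]_{m,k},\\
H(\omega)&=\big[(2\pi\jj\omega)^{\alpha_m}e^{2\pi\jj\omega\cdot\tau_k}\big]_{m,k}.
\end{align*}
The measurements are the vectors $\cL f(\lambda)$, $\lambda\in\Lambda$. For $f\in V$, the function $\cL f$ is bounded and continuous, and its distributional Fourier transform is $H\widehat f$.

Define columns $\Phi^q(\omega)\in\mathbb C^{KM}$, $q\in\Z^d$, by
\begin{equation}\label{Phi}
e_q(\omega)\Phi^q(\omega)=\frac1P\sum_{\gamma\in\Lambda^*}(e_qH\widehat\phi\,)(\omega+\gamma).
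\end{equation}
The polyphase matrix is $\Phi=[\Phi^l]_{l\in\mathcal I}$. Cancelling $e_q(\omega)$ and writing $\gamma_i=-n_i/P_i$ gives exactly \cite[(III.4)]{GMS}. The series carries no order of summation, so we take ``$\Phi$ is defined'' to mean that it converges absolutely for almost every $\omega$. No uniformity in $\omega$ is assumed. Remark~\ref{sum} treats weaker interpretations.

Since $e_\lambda(\gamma)=1$ for $\lambda\in\Lambda$ and $\gamma\in\Lambda^*$, the column $\Phi^q$ depends only on the residue of $q$; that is, $\Phi^q=\Phi\delta_q$. Also, $e_q\Phi^q$ is $\Lambda^*$-periodic. A shift by $\gamma\in\Lambda^*$ therefore multiplies the columns of $\Phi$ by unimodular constants, which equal $1$ if $\gamma\in\Z^d$. So $\Phi$ is $\Z^d$-periodic and its singular values are $\Lambda^*$-periodic. The hypothesis of the theorem is
\begin{equation}\label{hyp}
a:=\essinf_\Omega\sigma_{\min}(\Phi)>0,\quad
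b:=\esssup_\Omega\sigma_{\max}(\Phi)<\infty .
\end{equation}
It says that $a|v|\le|\Phi(\omega)v|\le b|v|$ for almost every $\omega\in\R^d$ and all $v\in\mathbb C^P$.

\section{Reconstruction via a Single Translate}
Assume \eqref{hyp}. We begin with the samples of $\phi(\cdot-q)$.

\begin{lem}\label{lem}
For all $q\in\Z^d$ and $\lambda\in\Lambda$,
\[
\langle e_q\Phi^q,e_\lambda\rangle=\cL\phi(\lambda-q).
\]
\end{lem}
\begin{proof}
Let $E_R$ be the $\Lambda^*$-periodic set on which $\sum_{\gamma\in\Lambda^*}|(H\widehat\phi\,)(\omega+\gamma)|\le R$, and define $\phi_R\in V$ by $\widehat\phi_R=\chi_{E_R}\widehat\phi$. Then $\int_{\R^d}|H\widehat\phi_R|\le R/P$. Fourier inversion, followed by folding $\R^d$ onto $\Omega$, gives
\begin{align}\label{fold}
\cL\phi_R(\lambda-q)
&=\int_{E_R}e_qH\widehat\phi\;\overline{e_\lambda}\,d\omega\nonumber\\
&=P\int_{\Omega\cap E_R}e_q\Phi^q\,\overline{e_\lambda}\,d\omega .
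\end{align}
As $R\to\infty$, the sets $E_R$ increase to a set of full measure, so $\|\phi_R-\phi\|\to0$. Pass to the limit using \eqref{eval} on the left and $|\Phi^q|\le b$ on the right.
\end{proof}

Now let $f=\sum_qc[q]\phi(\cdot-q)\in V$. The functions $e_q\delta_q$ are orthonormal in $L^2(\T^d)$, so
\[
u=\sum_{q\in\Z^d}c[q]\,e_q\delta_q
\]
has norm $\|c\|_{\ell^2}$, and $\widehat\phi\,\mathbf 1^{\mathrm T}u=\widehat f$. Because $\Phi$ is bounded, $\Phi u=\sum_qc[q]e_q\Phi^q$ in $L^2(\T^d)$. This function is $\Lambda^*$-periodic, and by the lemma its Fourier coefficient at $\lambda$ is $\sum_qc[q]\cL\phi(\lambda-q)=\cL f(\lambda)$. Thus \eqref{fs} reads
\begin{equation}\label{key}
\Phi u=\sum_{\lambda\in\Lambda}\cL f(\lambda)\,e_\lambda .
\end{equation}

This identity yields \cite[Thm.~III.1]{GMS}, together with the constants of \cite[Rem.~III.2]{GMS}.

\begin{thm}\label{main}
Let $\phi\in L^2(\R^d)\cap C^r(\R^d)$ satisfy \eqref{stable} and \eqref{reg}, and let $KM\ge P$. Suppose that the polyphase matrix \eqref{Phi} is defined almost everywhere and satisfies \eqref{hyp}. With $\Phi^\dagger=(\Phi^*\Phi)^{-1}\Phi^*$, define
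\[
\widehat\psi_{m,k}=\widehat\phi\,\sum_{l\in\mathcal I}[\Phi^\dagger]_{l,(m,k)} .
\]
Then $\psi_{m,k}\in V$. Every $f\in V$ satisfies
\begin{equation}\label{frame}
\frac{a^2}{B}\|f\|^2\le
\sum_{m,k}\sum_{\lambda\in\Lambda}|\cD^{\alpha_m}f(\tau_k+\lambda)|^2
\le\frac{b^2}{A}\|f\|^2,
\end{equation}
so its samples determine it uniquely and stably. Moreover,
\begin{equation}\label{rec}
f(t)=\sum_{m,k}\sum_{\lambda\in\Lambda}\cD^{\alpha_m}f(\tau_k+\lambda)\,\psi_{m,k}(t-\lambda).
\end{equation}
The series converges unconditionally, both in $L^2(\R^d)$ and uniformly.
\end{thm}
\begin{proof}
Taking norms in \eqref{key} gives
\[
a^2\|c\|_{\ell^2}^2\le\sum_{\lambda\in\Lambda}|\cL f(\lambda)|^2\le b^2\|c\|_{\ell^2}^2,
\]
and \eqref{riesz} turns this into \eqref{frame}.

The row $\mathbf 1^{\mathrm T}\Phi^\dagger$ is $\Z^d$-periodic and has length at most $\sqrt P/a$. Hence $\psi_{m,k}\in V$, and by \eqref{riesz} multiplication by the row $\widehat\psi=\widehat\phi\,\mathbf 1^{\mathrm T}\Phi^\dagger$ is bounded from $L^2(\T^d)$ to $L^2(\R^d)$. Apply it to \eqref{key}:
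\[
\widehat f=\widehat\phi\,\mathbf 1^{\mathrm T}\Phi^\dagger\Phi u
=\sum_{\lambda\in\Lambda}\widehat\psi\,\cL f(\lambda)\,e_\lambda .
\]
This is the Fourier transform of \eqref{rec}. As the bounded image of an orthogonal series, it converges unconditionally in $L^2(\R^d)$. The partial sums of \eqref{rec} lie in $V$, so \eqref{eval} gives uniform convergence.
\end{proof}

\begin{rem}
The proof works unchanged with any bounded measurable $\Z^d$-periodic left inverse of $\Phi$ in place of $\Phi^\dagger$. By \eqref{eval}, the derivatives of \eqref{rec} up to order $r$ also converge uniformly.
\end{rem}

\begin{rem}\label{sum}
Absolute convergence of \eqref{Phi} can be dropped if the series is summed by Gauss means. Define $\Phi^q_\varepsilon$ by inserting the factor $e^{-\varepsilon|\omega+\gamma|^2}$ in \eqref{Phi}, and let $\kappa_\varepsilon$ be the probability density with Fourier transform $e^{-\varepsilon|\omega|^2}$. Since $H\widehat\phi\,\widehat\kappa_\varepsilon$ is integrable, the computation \eqref{fold}, with no cutoff, shows that $e_q\Phi^q_\varepsilon$ has Fourier coefficients $(\kappa_\varepsilon*\cL\phi)(\lambda-q)$. By \eqref{reg} and Minkowski's inequality, these sequences have $\ell^2$ norm at most $(K\sum_m\Gamma_{\alpha_m})^{1/2}$. They tend termwise to $\cL\phi(\lambda-q)$ as $\varepsilon\to0$, because $\cL\phi$ is bounded and continuous. Hence $\Phi^q_\varepsilon$ always converges weakly in $L^2(\T^d)$, with limit
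\begin{equation}\label{zak}
\Phi^q=\sum_{\lambda\in\Lambda}\cL\phi(\lambda-q)\,e_{\lambda-q}.
\end{equation}
For this limit, Lemma~\ref{lem} and the periodicity properties in Section II-C are immediate. Theorem~\ref{main} then follows from \eqref{hyp} as before.

Suppose that \eqref{Phi} converges almost everywhere, perhaps only conditionally, in order of increasing $|\omega+\gamma|$. By Abel summation, its Gauss means converge almost everywhere to the same sum. An almost-everywhere limit and a weak $L^2$ limit agree, by Egorov's theorem. So this reading also gives \eqref{zak} and is covered.
\end{rem}

\subsection{Illustrative Examples}
By Lemma~\ref{lem}, the matrix in Theorem~\ref{main} is given by \eqref{zak}, which is a finite sum when $\phi$ has compact support.

\begin{example}[\textbf{Derivative sampling of splines}]
Let $d=1$ and $P=2$, and let $\phi$ be the centered quadratic B-spline. Sample $f$ and $f'$ on $\frac12+2\Z$. Since $H\widehat\phi=O(|\omega|^{-2})$, the matrix $\Phi$ is defined and bounded. The only nonzero values of $\cL\phi$ on $\Z$ are $\cL\phi(0)=(\frac12,-1)^{\mathrm T}$ and $\cL\phi(-1)=(\frac12,1)^{\mathrm T}$. Hence
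\[
\Phi=\begin{bmatrix}\frac12&\frac12e_{-1}\\[2pt]-1&e_{-1}\end{bmatrix},
\qquad
\mathbf 1^{\mathrm T}\Phi^{-1}=\Big[\,1+e_1,\ \ \tfrac12(e_1-1)\Big].
\]
Thus $a=1/\sqrt2$ and $b=\sqrt2$. The two kernels are $\phi(t)+\phi(t-1)$ and $\frac12(\phi(t-1)-\phi(t))$.
\end{example}

The next example explains the cutoff in Lemma~\ref{lem}: the hypotheses of the theorem do not make $H\widehat\phi$ integrable.

\begin{example}[\textbf{A nonintegrable spectrum}]
Take $d=P=K=M=1$, $r=0$, and $H=1$. The Rudin--Shapiro polynomials \cite{Rudin} are given by $U_0=W_0=1$ and
\[
U_{i+1}=U_i+z^{2^i}W_i,\qquad W_{i+1}=U_i-z^{2^i}W_i .
\]
By induction, $U_i$ has $2^i$ coefficients, all equal to $\pm1$, and $|U_i|^2+|W_i|^2=2^{i+1}$ on $|z|=1$. Also $U_{2s}(1)=W_{2s}(1)=2^s$. Therefore
\[
p_s(t)=2^{-s}U_{2s}(e^{2\pi\jj t})=\sum_{0\le n<4^s}\beta_{s,n}e^{2\pi\jj nt}
\]
satisfies $|\beta_{s,n}|=2^{-s}$, $|p_s|\le\sqrt2$, and $p_s(0)=1$.

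For $s\ge1$, let $J_s=[2^{-s},2^{1-s})$. Put $\widehat\phi=\beta_{s,n}$ on $n+J_s$ for $0\le n<4^s$, and $\widehat\phi=0$ elsewhere. Then \eqref{stable} holds with $A=B=1$, and
\[
\phi(t)=\sum_{s\ge1}p_s(t)\int_{J_s}e^{2\pi\jj\omega t}\,d\omega
\]
is continuous by uniform convergence. For fixed $t$, the numbers $\phi(t-q)$ are the Fourier coefficients of the function equal to $p_s(t)e^{2\pi\jj\omega t}$ on each $J_s$, so $\Gamma_0\le2$. The series \eqref{Phi} has finitely many nonzero terms at each $\omega$, and $\Phi=p_s(0)=1$ on $J_s$. Theorem~\ref{main} therefore applies, although
\[
\int_\R|\widehat\phi|\,d\omega=\sum_{s\ge1}4^s\cdot2^{-s}\cdot2^{-s}=\infty .
\]
\end{example}

\section{Conclusion}
The multichannel reconstruction theorem of \cite{GMS} reduces to one Fourier inversion for a translate of the generator. A periodic cutoff justifies that inversion under the original hypotheses. After summation over the translates, Parseval's identity gives the stability bounds, and a bounded multiplication gives the sampling formula together with its convergence.

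\end{document}
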